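\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}
\begin{document}
\begin{center}
{\bf OPTIMIZATION OF A POLYHEDRAL IMPLICIT SWEEPING PROCESS\\
UNDER A PASSIVITY-TYPE CONDITION INSTEAD OF COERCIVITY}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small{\sc Abstract.} This paper concerns Bolza problems for the implicit sweeping process $\dot x\in f-N(A\dot x+h;C(t))$, where $C(t)$ is a Lipschitz moving polyhedron with fixed normals, the control set is compact, and the dynamics and running cost are smooth in the state. The recent optimality conditions of Dang, Mordukhovich, and Nguyen require $A$ to be symmetric positive definite. We prove a Pontryagin maximum principle for monotone matrices $A$, possibly singular and nonsymmetric, under two conditions on $Z=\ker(A+A^*)$ that are void in the coercive case. First, the $Z$-component of $Af+h$ is independent of the control and is locally Lipschitz together with its state Jacobian, which is symmetric positive definite on $Z$. Second, the running cost does not depend on the $Z$-component of the velocity. We need no constraint qualification, relaxation, bounded variation of the control, or switching structure, and the principle is normal when the terminal state is free. The adjoint arc has bounded variation, and we describe where and how it can jump. Examples show that jumps occur even without state constraints, and that for every nonmonotone $A$ the statement fails for some data.\par}

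\section{Introduction and Problem Formulation}\label{sec:intro}

Moreau's sweeping process \cite{Moreau} describes a point carried along by a moving convex set. Optimality conditions for its controlled versions have been obtained by discrete approximations \cite{CMN} and by regularization \cite{AC,BBR,BK,PFS}. In these papers the process is \emph{explicit}, meaning that the normal cone is taken at the state. For sets with corners, the maximum principles of \cite{BBR,PFS} assume positive linear independence of the active normals and diagonal dominance of their Gram matrix.

In the \emph{implicit} process of Adly and Haddad \cite{AH}, the normal cone is taken at the contact point $w=A\dot x+h$. For coercive $A$, Jourani and Vilches \cite{JV} reduced it to an ordinary differential equation. A maximum principle for polyhedral implicit processes with endpoint constraints, based on the coderivative of the metric projection, was announced by Jourani \cite{Jourani}; see also the account of the work of Alsharief and Jourani in \cite{DMN}. Our starting point is the theorem of Dang, Mordukhovich, and Nguyen \cite[Theorem~6.3]{DMN}. It treats relaxed local minimizers with a symmetric positive definite $A$, a control of bounded variation, and linearly independent active normals. It also assumes that $w(t)$ reaches the boundary once and keeps the same active indices afterwards.

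For singular $A$ the reduction to a Lipschitz equation is lost. The dynamics may then contain a state constraint, and also interior discontinuities such as dry friction. Well-posedness of systems of this type is known under passivity assumptions \cite{CS,TBP}. The optimality conditions for complementarity systems in \cite{GY,VBP} rest on a bounded slope condition and give an absolutely continuous adjoint arc, which need not exist here (Example~\ref{ex:friction}). Adjoint jumps at a smooth surface of discontinuity were studied in \cite{SA}. We know of no maximum principle for the implicit process that covers the matrices between $A=0$ and the coercive ones.

The problem $(P)$ studied here is
\begin{equation}\label{cost}
J[x,u]:=\varphi(x(T))+\int_0^T\ell\big(t,x(t),u(t),\dot x(t)\big)\,dt\longrightarrow\min
\end{equation}
over arcs $x\in W^{1,2}([0,T];\R^n)$ and measurable controls $u:[0,T]\to U\subset\R^d$ satisfying
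\begin{equation}\label{dyn}
\dot x(t)\in f(t,x(t),u(t))-N\big(A\dot x(t)+h(t,x(t),u(t));C(t)\big)\quad\text{a.e.},\qquad x(0)=x_0,
\end{equation}
and $x(T)\in\Omega$. The moving set is
\begin{equation}\label{poly}
C(t):=\big\{w\in\R^n\;\big|\;\la x_*^j,w\ra\le c_j(t),\ j=1,\ldots,s\big\},
\end{equation}
and its normal cone is empty at points outside $C(t)$. The problem of \cite{DMN} has $\Omega=\R^n$ and $h$ independent of $u$.

Our main result, Theorem~\ref{thm:main}, improves \cite[Theorem~6.3]{DMN} in three respects.
\begin{itemize}
\item Symmetry and coercivity of $A$ are replaced by monotonicity, together with a passivity-type condition and a restriction on $\ell$ along $\ker(A+A^*)$. Both are void for coercive $A$. Monotonicity cannot be weakened in the statement (Example~\ref{ex:sharp}).
\item The assumptions of linear independence, bounded variation, relaxed optimality, and a single switching time are removed. The running cost and a terminal constraint enter the conditions.
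\item The maximum condition is global in the control, and the cost multiplier equals one when $\Omega=\R^n$. By comparison, the conditions stated in \cite{DMN} hold with a zero cost multiplier along every feasible process with the assumed switching structure (Example~\ref{ex:coercive}).
\end{itemize}
The first item is the main contribution. For coercive $A$, our conclusions amount to Clarke's maximum principle for the equation of \cite{JV}, in the spirit of \cite{Jourani}, and we claim no novelty in that case.

The proof follows the classical scheme of Yosida regularization \cite{AC,Barbu,BK} combined with Ekeland's principle \cite{Clarke,Vinter}. Two facts make the scheme work here. The regularized velocities converge strongly, although a measurable control acts inside a monotone operator that need not have a potential (Theorem~\ref{thm:approx}). The regularized adjoint arcs have uniformly bounded variation, because the unbounded part of the linearized dynamics is built from finitely many orthogonal projections (Theorem~\ref{thm:bv}).

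Section~\ref{sec:assump} lists the assumptions. Section~\ref{sec:reg} constructs the regularization and proves its convergence. Section~\ref{sec:tools} collects the variational tools and proves a length estimate. Optimality conditions for the regularized problems are derived in Section~\ref{sec:approxNOC}, and their limit is taken in Section~\ref{sec:main}. Examples and concluding remarks occupy Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Standing Assumptions and Basic Notions}\label{sec:assump}

Put $Z:=\ker(A+A^*)$, where $A^*$ is the transpose of $A$. Let $P_Z$ be the orthogonal projection onto $Z$, let $Q:=\Id-P_Z$, and define
\[
y(t,x,u):=Af(t,x,u)+h(t,x,u).
\]
The following assumptions are in force everywhere except in Example~\ref{ex:sharp}.
\begin{itemize}
\item[(H1)] $U$ is nonempty and compact, and $\Omega$ is closed.
\item[(H2)] $f$, $h$, $\nabla_xf$, and $\nabla_xh$ are continuous on $[0,T]\times\R^n\times U$.
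\item[(H3)] The functions $c_j$ are Lipschitz, and $C(t)\ne\emptyset$ for all $t$.
\item[(H4)] $A$ is monotone: $\la Av,v\ra\ge0$ for all $v\in\R^n$.
\item[(H5)] The mapping $z(t,x):=P_Zy(t,x,u)$ does not depend on $u$. Both $z$ and $M:=\nabla_xz$ are Lipschitz in $(t,x)$ on bounded sets, and the operator $B(t,x):=M(t,x)|_Z:Z\to Z$ is symmetric positive definite.
\item[(H6)] $\varphi$ is locally Lipschitz. The functions $\ell$, $\nabla_x\ell$, $\nabla_v\ell$ are continuous, and $\ell(t,x,u,v)=\ell(t,x,u,Qv)$.
\end{itemize}
We call $(P)$ \emph{autonomous} if $f,h,\ell$, and the $c_j$ do not depend on $t$.

\begin{remark}\label{rem:scope}
(a) If $A$ is coercive, then $Z=\{0\}$, so (H5) and the last part of (H6) hold automatically. This covers the setting of \cite[Theorem~6.3]{DMN}, where $C$ is fixed and the proof uses smooth $f,h$ and a locally Lipschitz $\varphi$.

(b) If $A$ is symmetric positive semidefinite, then $Z=\ker A$ and $z=P_Zh$. Thus (H5) holds for every $f$ if $h=Gx$, where $G$ is symmetric and positive definite on $\ker A$. The choice $A=0$, $h=x$ gives the explicit process.

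(c) Consider the linear complementarity system
\[
\dot x=\mathsf Ax+\mathsf B\eta+\mathsf Eu,\qquad0\le\eta\perp\mathsf Cx+\mathsf D\eta+\mathsf Fu\ge0,
\]
where $\mathsf D$ is monotone and $\mathsf B$ is injective with pseudoinverse $\mathsf B^\dagger$. It has the form \eqref{dyn} with $f=\mathsf Ax+\mathsf Eu$ and
\[
C=\{w\mid\mathsf B^*w\ge0\},\quad A=(\mathsf B^\dagger)^*\mathsf D\mathsf B^\dagger+\Id-\mathsf B\mathsf B^\dagger,\quad h=(\mathsf B^\dagger)^*(\mathsf Cx+\mathsf Fu)-Af.
\]
Here $Z=\mathsf B\ker(\mathsf D+\mathsf D^*)$. Hence (H5) holds if $\mathsf F^*=0$ and $\mathsf C^*=\mathsf G\mathsf B$ on $\ker(\mathsf D+\mathsf D^*)$ for some symmetric positive definite $\mathsf G$. The latter is the passivity-type condition of \cite{TBP}, which explains our terminology.
\end{remark}

\begin{definition}\label{def:min}
A feasible pair $(\bar x,\bar u)$ is a \emph{$W^{1,2}\times L^2$ local minimizer} for $(P)$ if $J[\bar x,\bar u]\le J[x,u]$ for all feasible pairs with $\|\dot x-\dot{\bar x}\|_{L^2}+\|u-\bar u\|_{L^2}$ sufficiently small.
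\end{definition}

The relaxed local minimizers of \cite{DMN} are local minimizers in this sense, with $\ell=0$.

For $w\in C(t)$ let $I(t,w):=\{j\mid\la x_*^j,w\ra=c_j(t)\}$. For $I\subset\{1,\ldots,s\}$ let $V_I$ and $N_I$ be the subspace and the convex cone generated by $\{x_*^j\mid j\in I\}$, both equal to $\{0\}$ if $I=\emptyset$. Then $N(w;C(t))=N_{I(t,w)}$. Put
\[
F_I(t):=\{w\in C(t)\mid I\subset I(t,w)\},\qquad Z_I:=\{\zeta\in V_I\mid A\zeta\perp V_I\},
\]
and let $P_I$ be the orthogonal projection onto $Z_I$. Each $\zeta\in Z_I$ satisfies $\la A\zeta,\zeta\ra=0$, so (H4) gives
\begin{equation}\label{ZI}
Z_I\subset Z,\qquad A^*\zeta=-A\zeta\perp V_I\quad\text{for }\zeta\in Z_I.
\end{equation}
For $\xi\in N(w;C(t))$ we also use the family
\begin{equation}\label{family}
\mathcal I(t,w,\xi):=\big\{I(t,w')\;\big|\;w'\in C(t),\ I(t,w')\subset I(t,w),\ \xi\in N(w';C(t))\big\}.
\end{equation}
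It lists the faces of $C(t)$ that contain $w$ and along which $\xi$ is an outward normal.

The \emph{reaction} $\xi=f-\dot x$ turns \eqref{dyn} into $\dot x\in f(t,x,u)-\Xi(t,y(t,x,u))$, where
\begin{equation}\label{Xi}
\begin{aligned}
\Xi(t,y)&:=\{\xi\mid\xi\in N(y-A\xi;C(t))\}=\bigcup_I\Xi_I(t,y),\\
\Xi_I(t,y)&:=\{\xi\in N_I\mid y-A\xi\in F_I(t)\}.
\end{aligned}
\end{equation}
Each $\Xi_I(t,y)$ is the solution set of a system $W_I\xi\le b_I(c(t),y)$ with a fixed matrix $W_I$ and a linear mapping $b_I$. In particular, $\Xi_I$ and $\Xi$ have closed graphs in $(t,y,\xi)$. By (H4) there is $\alpha>0$ with $\la Av,v\ra\ge\alpha\|Qv\|^2$. Monotonicity of the normal cone therefore yields
\begin{equation}\label{mono}
\la\xi_1-\xi_2,y_1-y_2\ra\ge\alpha\|Q(\xi_1-\xi_2)\|^2\quad\text{whenever }\xi_i\in\Xi(t,y_i).
\end{equation}

We write $\Pi(\cdot;D)$ for the Euclidean projection onto $D$. Hoffman's lemma \cite{Hoffman} states that for each matrix $W$ there is $K_W$ such that $\dist(\xi;D)\le K_W\|(W\xi-b)_+\|$ whenever $D=\{\xi'\mid W\xi'\le b\}$ is nonempty. With (H3), it shows that $C(\cdot)$ is Lipschitz in the Hausdorff distance. The letter $K$ denotes constants that may change from line to line and do not depend on the time, the control, or the approximation parameters.

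\section{Regularization of the Implicit Sweeping Process}\label{sec:reg}

We first study the reaction mapping $\Xi$ and its Yosida approximation, and then turn to trajectories.

\begin{lemma}\label{lem:reaction}
If $\Xi(t,y)\ne\emptyset$, then $\Xi(t,y)=\Xi_I(t,y)$ for some $I$. For this $I$, the set lies in a translate of $Z_I$. It contains a point of norm at most $K(1+\|y\|)$.
\end{lemma}

\begin{proof}
Take $\xi_1,\xi_2\in\Xi(t,y)$ and put $w_i:=y-A\xi_i$. The numbers $\la\xi_1,w_1-w_2\ra$ and $\la\xi_2,w_2-w_1\ra$ are nonnegative, and their sum is $-\la A(\xi_1-\xi_2),\xi_1-\xi_2\ra\le0$. So both vanish, and each $\xi_i$ is normal to $C(t)$ at both $w_1$ and $w_2$. It follows that $\Xi(t,y)$ is convex.

Choose $\xi_0$ in its relative interior and let $I:=I(t,y-A\xi_0)$. We have just seen that $\Xi(t,y)\subset N_I$. An affine inequality that holds on a convex set and is active at a relative interior point is active on the whole set. Hence $\Xi(t,y)=\Xi_I(t,y)$. Now $\xi_1-\xi_2\in V_I$ and $A(\xi_1-\xi_2)=w_2-w_1\perp V_I$, which means that $\xi_1-\xi_2\in Z_I$. The last assertion is Hoffman's lemma at the origin.
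\end{proof}

Let $A_I:V_I\to V_I$ be the compression of $A$ to $V_I$. Its kernel is $Z_I$. By \eqref{ZI}, the subspace $V_I\cap Z_I^\perp$ is invariant under $A_I$, and $A_I$ is invertible there. For $\ve\in[0,1]$, let $R_{I,\ve}$ equal $(A_I+\ve\Id)^{-1}$ on this subspace and zero on its orthogonal complement in $\R^n$. These matrices are continuous in $\ve$, so
\[
L:=\max_I\max_{0\le\ve\le1}\|R_{I,\ve}\|<\infty .
\]
The number $L$ depends only on $A$ and the normals $x_*^j$.

\begin{lemma}\label{lem:yosida}
For $\ve\in(0,1]$, the inclusion $\xi\in\Xi(t,y-\ve\xi)$ has a unique solution $\xi_\ve(t,y)$, which is continuous in $(t,y)$. Moreover:
\begin{itemize}
\item[\rm(a)] Let $\xi=\xi_\ve(t,y)$ and $w=y-A\xi-\ve\xi$. For every $y'$ near $y$ there is $I\in\mathcal I(t,w,\xi)$ such that
\begin{equation}\label{local}
\xi_\ve(t,y')-\xi=\big(\ve^{-1}P_I+R_{I,\ve}\big)(y'-y).
\end{equation}
\item[\rm(b)] For arbitrary $y,y'$, the values $\xi=\xi_\ve(t,y)$ and $\xi'=\xi_\ve(t,y')$ satisfy
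\begin{gather}
\|\xi'-\xi\|\le L\|y'-y\|+\ve^{-1}\|P_Z(y'-y)\|,\qquad\|Q(\xi'-\xi)\|\le L\|y'-y\|,\label{lip}\\
\la\xi'-\xi,y'-y\ra\ge\ve\|\xi'-\xi\|^2.\label{strong}
\end{gather}
\item[\rm(c)] There are convex polyhedra $S(t)\subset Z$, Lipschitz in $t$, such that $\Xi(t,y)\ne\emptyset$ if and only if $P_Zy\in S(t)$. In that case $\|\xi_\ve(t,y)\|\le K(1+\|y\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
In terms of $w$, the inclusion reads $(A+\ve\Id)^{-1}(y-w)\in N(w;C(t))$. This is a strongly monotone variational inequality, so it has a unique solution. Inequality \eqref{strong} follows from \eqref{mono}. Since $\xi_\ve(t,\cdot)=0$ on $C(t)$, it gives $\ve\|\xi_\ve(t,y)\|\le\dist(y;C(t))$. Thus $\xi_\ve$ is locally bounded with closed graph, and hence continuous.

For (a), let $(\xi',w')$ correspond to $y'$ and put $I:=I(t,w')$, so that $\xi'\in N_I$. If $y'$ is close to $y$, then $I\subset I(t,w)$. Also $\xi\in N_I$, because there are only finitely many closed cones $N_I$. So $I\in\mathcal I(t,w,\xi)$, $\xi'-\xi\in V_I$, and $w'-w\perp V_I$. Projecting the identity $y'-y=w'-w+(A+\ve\Id)(\xi'-\xi)$ onto $V_I$ gives \eqref{local}. Applying \eqref{local} at each point of the segment $[y,y']$ and using $Z_I\subset Z$, we obtain \eqref{lip}.

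For (c), take $\xi\in\Xi(t,y)$. By \eqref{mono} we have $\la\xi_\ve(t,y)-\xi,\xi_\ve(t,y)\ra\le0$, so $\|\xi_\ve(t,y)\|\le\|\xi\|$. Lemma~\ref{lem:reaction} gives the stated bound. If $a\perp Z$, then $\xi_\ve(t,y+a)$ stays bounded as $\ve\downarrow0$ by \eqref{lip}, and its cluster points lie in $\Xi(t,y+a)$. Thus the domain of $\Xi(t,\cdot)$ is invariant under translations by $Z^\perp$.

Let $X$ be the matrix with columns $x_*^j$. The elements of $\Xi(t,y)$ are the vectors $X\eta$ with
\[
0\le\eta\perp c(t)-X^*y+X^*AX\eta\ge0.
\]
A linear complementarity problem with a monotone matrix is solvable whenever its inequalities are consistent \cite[Theorem~3.1.2]{CPS}. Hence the domain equals $C(t)+AX\R^s_+$, and we take $S(t):=P_Z(C(t)+AX\R_+^s)$.
\end{proof}

The next lemma shows that the regularized reaction is asymptotically a projection, and hence a gradient, even if $A$ is not symmetric.

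\begin{lemma}\label{lem:fast}
Fix $t$. Let $y_k\to y$ and $\ve_k\to0$ with $\ve_k>0$, and suppose that $\xi_k:=\xi_{\ve_k}(t,y_k)$ is bounded. Then $\Xi(t,y)\ne\emptyset$ and
\[
\xi_k-\Pi\big(\ve_k^{-1}P_Z(y_k-y);\Xi(t,y)\big)\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Put $g_k:=y_k-y-\ve_k\xi_k\to0$. After splitting the sequence into finitely many subsequences, we may assume that $\xi_k\in\Xi_I(t,y+g_k)$ for a fixed $I$. Then $\Xi_I(t,y)\ne\emptyset$, and Hoffman's lemma provides $\xi_k'\in\Xi_I(t,y)$ with $\xi_k-\xi_k'\to0$. The graph of $\Xi_I(t,\cdot)$ is convex, so
\[
\xi_k'+\theta(\xi_k-\xi_k')\in\Xi(t,y+\theta g_k)\quad\text{for }0<\theta\le1.
\]
Compare this point with an arbitrary $\xi\in\Xi(t,y)$ in \eqref{mono}, divide by $\theta$, and let $\theta\downarrow0$. We get $\la g_k,\xi_k'-\xi\ra\ge0$. Hence $\xi_k'$ is the projection onto $\Xi(t,y)$ of
\[
\xi_k'+\ve_k^{-1}g_k=\ve_k^{-1}(y_k-y)+(\xi_k'-\xi_k).
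\]
This projection is nonexpansive. It depends only on the $Z$-component of its argument, since $\Xi(t,y)$ lies in a translate of $Z$. The assertion follows.
\end{proof}

We now approximate \eqref{dyn} by the locally Lipschitz equation
\begin{equation}\label{reg}
\dot x=f(t,x,u(t))-\xi_\ve\big(t,y(t,x,u(t))\big),\qquad x(0)=x_0.
\end{equation}

\begin{theorem}\label{thm:approx}
Let $(\bar x,\bar u)$ be feasible for $(P)$. There are $\rho_0,\ve_0>0$ such that the following assertions hold for $\ve\in(0,\ve_0]$ and for controls in $\mathcal U:=\{u\mid\|u-\bar u\|_{L^2}\le\rho_0\}$.
\begin{itemize}
\item[\rm(a)] The solution $x_\ve^u$ of \eqref{reg} exists on $[0,T]$, satisfies $\|x_\ve^u-\bar x\|_\infty\le1$, and
\[
\big\|\xi_\ve\big(t,y(t,x^u_\ve(t),u')\big)\big\|\le K\quad\text{for all }t\in[0,T],\ u'\in U.
\]
\item[\rm(b)] There is a Lipschitz solution $x^u$ of \eqref{dyn}, with $x^{\bar u}=\bar x$, such that
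\[
\|x_\ve^u-x^u\|_\infty+\|Q(\dot x^u_\ve-\dot x^u)\|_{L^2}\le K\sqrt\ve.
\]
\item[\rm(c)] If $u_k\to u$ in $L^2$ and $\ve_k\to0$, then $x^{u_k}_{\ve_k}\to x^u$ and $x^{u_k}\to x^u$ strongly in $W^{1,2}$.
\end{itemize}
\end{theorem}

\begin{proof}
We work in the compact tube $\|x-\bar x(t)\|\le1$, on which $B$ is uniformly positive definite.

\medskip\noindent\textbf{Step 1: Bound on the reaction.}
Let $x$ solve \eqref{reg} on an interval $[0,T']$ on which it stays in the tube. Write $z,B,\xi$ for the corresponding functions of $t$. Let $D(t)$ be the distance from $z(t)$ to $S(t)$ in the norm $\la B(t)^{-1}\cdot,\cdot\ra^{1/2}$, attained at $z^*(t)$. Feasibility and continuity give $z(t,\bar x(t))\in S(t)$ for all $t$. Hence $D(0)=0$ and $D\le K$.

Put $m:=D/\ve$. For $u'\in U$ and $y=y(t,x(t),u')$, the point $y^*:=y+z^*-z$ satisfies $\|\xi_\ve(t,y^*)\|\le K$ by Lemma~\ref{lem:yosida}(c). So \eqref{lip} yields
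\begin{equation}\label{mbound}
\|\xi_\ve(t,y)\|\le K(1+m),\qquad\|Q\xi_\ve(t,y)\|\le K.
\end{equation}
Now take $u'=u(t)$. Since $P_Z(y-\ve\xi)\in S(t)$, we have $m\le K\|\xi\|$. By \eqref{strong},
\[
\la\xi,z-z^*\ra\ge\ve\|\xi-\xi_\ve(t,y^*)\|^2-KD\ge\ve\big(K^{-1}m^2-K-Km\big).
\]
From \eqref{mbound} and (H5) we get $\|\dot z+BP_Z\xi\|\le K$ and $\|\dot B\|\le K(1+m)$ a.e. The function $D^2$ is Lipschitz. To estimate its derivative, use as a competitor at time $t+\delta$ a point of $S(t+\delta)$ within $K\delta$ of $z^*(t)$. This gives
\[
\tfrac12(D^2)'\le-\la\xi,z-z^*\ra+KD+K(1+m)D^2\quad\text{a.e.},
\]
and therefore
\[
\tfrac\ve2(m^2)'\le-K^{-1}m^2+K(1+m)+K\ve(1+m)m^2.
\]
Choose $m_0$ large, and then $\ve_0$ small, so that the right-hand side is negative for $m\in[m_0,m_0+1]$ and $\ve\le\ve_0$. As $m(0)=0$, we conclude that $m\le m_0$. By \eqref{mbound}, the bound in (a) holds on $[0,T']$.

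\medskip\noindent\textbf{Step 2: Stability.}
Consider two arcs in the tube on $[0,T']$ with $x_i(0)=x_0$ and
\[
\dot x_i=f(t,x_i,u_i)-\xi_i,\qquad\xi_i\in\Xi\big(t,y(t,x_i,u_i)-\ve_i\xi_i\big),\qquad\ve_i\ge0,\qquad\|\xi_i\|_{L^2}\le K.
\]
Let $\Delta$ denote differences between the two processes. Put $e(t):=\varpi(\|\Delta u(t)\|)$, where $\varpi$ is a bounded modulus of continuity for $f$ and $y$ on the tube times $U$. Since $\|Q\Delta y\|\le K\|\Delta x\|+e$, inequality \eqref{mono} implies
\begin{equation}\label{dmono}
\la\Delta\xi,\Delta z\ra\ge\tfrac\alpha2\|Q\Delta\xi\|^2-K(\|\Delta x\|^2+e^2)-(\ve_1+\ve_2)\|\xi_1\|\|\xi_2\|.
\end{equation}
We have $\Delta z=\widetilde M\Delta x$ with $\widetilde M:=\int_0^1M(t,x_2+\theta\Delta x)\,d\theta$. The restriction $\widetilde B:=\widetilde M|_Z$ is symmetric and uniformly positive definite, and $\|\widetilde M'\|\le K(1+\|\dot x_1\|+\|\dot x_2\|)$. Moreover,
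\begin{equation}\label{dz}
(\Delta z)'=-\widetilde BP_Z\Delta\xi+\widetilde M'\Delta x+\widetilde M(\Delta f-Q\Delta\xi).
\end{equation}
The quantity $E:=\la\widetilde B^{-1}\Delta z,\Delta z\ra+\|Q\Delta x\|^2$ is uniformly equivalent to $\|\Delta x\|^2$. By \eqref{dmono}, \eqref{dz}, and Young's inequality,
\[
\dot E+\tfrac\alpha2\|Q\Delta\xi\|^2\le K(1+\|\dot x_1\|+\|\dot x_2\|)E+Ke^2+2(\ve_1+\ve_2)\|\xi_1\|\|\xi_2\|.
\]
Gronwall's lemma gives
\begin{equation}\label{stab}
\|\Delta x\|_\infty^2+\|Q\Delta\xi\|_{L^2}^2\le K\big(\ve_1+\ve_2+\|e\|_{L^2}^2\big).
\end{equation}
Note that $\|e\|_{L^2}\to0$ as $\|\Delta u\|_{L^2}\to0$.

Apply \eqref{stab} with $(x_2,u_2,\ve_2)=(\bar x,\bar u,0)$. For small $\rho_0$ and $\ve_0$, the solution of \eqref{reg} stays within $1/2$ of $\bar x$, so it extends to $[0,T]$. This proves (a). By \eqref{stab} again, the equi-Lipschitz arcs $x_\ve^u$ converge as $\ve\downarrow0$ to an arc $x^u$ that satisfies the estimate in (b), and $x^{\bar u}=\bar x$.

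\medskip\noindent\textbf{Step 3: Strong convergence.}
Let $x_k:=x^{u_k}_{\ve_k}$ have the reaction $\xi_k$. Put $x:=x^u$ and $\xi:=f(\cdot,x,u)-\dot x$. It suffices to argue along a subsequence, so assume that $u_k\to u$ a.e. By Step~2, $x_k\to x$ uniformly and $Q\xi_k\to Q\xi$ in $L^2$. The functions
\[
\delta_k(t):=z(t,x_k(t))-z(t,x(t))
\]
are equi-Lipschitz and tend to zero uniformly. We claim that
\begin{equation}\label{claim}
\int_0^T\la\xi_k,\dot\delta_k\ra\,dt\longrightarrow0.
\end{equation}

Let $\Gamma$ be a closed cube containing the unit balls around all the points $\xi_k(t)$. Put $y(t):=y(t,x(t),u(t))$ and $\Theta(t):=\Xi(t,y(t))\cap\Gamma$. The projections in Lemma~\ref{lem:fast} eventually lie in $\Gamma$. Hence, for a.e.\ $t$, the set $\Theta(t)$ is nonempty and
\begin{equation}\label{proj}
\xi_k(t)-\Pi\big(\delta_k(t)/\ve_k;\Theta(t)\big)\longrightarrow0.
\end{equation}

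We next replace $\Theta(\cdot)$ by a step function. For a fixed matrix $W$, the point $\Pi(\zeta;\{\xi\mid W\xi\le b\})$ is Lipschitz in $b$, uniformly in $\zeta$; cf.\ \cite{Yen}. Indeed, it is continuous on the convex set of admissible $b$. It is also a selection of the finitely many affine mappings $b\mapsto\zeta-W_E^\dagger(W_E\zeta-b_E)$, where $E$ is a set of rows, and their linear parts do not depend on $\zeta$.

By Lemma~\ref{lem:reaction}, $\Xi(t,y(t))=\Xi_{I(t)}(t,y(t))$ for some $I(t)$. We can choose $I(\cdot)$ measurable, since this equality is a semialgebraic condition on $(c(t),y(t))$. Given $\sigma>0$, Lusin's theorem provides a compact set $T_\sigma\subset[0,T]$, with complement of measure less than $\sigma$, on which $\Theta(t)\neq\emptyset$ and both $I(\cdot)$ and $y(\cdot)$ are continuous. By uniform continuity, there are a finite partition of $[0,T]$ into intervals $T_i$ and nonempty polytopes $\Theta_i\subset\Gamma$ such that
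\[
\sup_\zeta\|\Pi(\zeta;\Theta(t))-\Pi(\zeta;\Theta_i)\|\le\sigma\quad\text{for }t\in T_\sigma\cap T_i.
\]
On $T_i$, the function $\la\Pi(\delta_k/\ve_k;\Theta_i),\dot\delta_k\ra$ is the derivative of the Lipschitz function
\[
t\longmapsto\max_{\xi'\in\Theta_i}\Big\{\la\xi',\delta_k(t)\ra-\frac{\ve_k}2\|\xi'\|^2\Big\},
\]
which tends to zero uniformly. Together with \eqref{proj} and dominated convergence, this gives $\limsup_k|\int_0^T\la\xi_k,\dot\delta_k\ra\,dt|\le K\sigma$. So \eqref{claim} holds.

Since $\dot\delta_k\to0$ weakly in $L^2$, we also have $\int_0^T\la\xi_k-\xi,\dot\delta_k\ra\,dt\to0$. Identity \eqref{dz} for the pair $x_k,x$ shows that $\dot\delta_k+\widetilde B_kP_Z(\xi_k-\xi)\to0$ in $L^2$, with uniformly positive definite $\widetilde B_k$. Hence $P_Z(\xi_k-\xi)\to0$ in $L^2$, and $x_k\to x$ in $W^{1,2}$. The graph of $\Xi$ is closed, so $x^u$ solves \eqref{dyn}. This completes (b).

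Finally, choose $\ve_k\le1/k$ with $\|x^{u_k}_{\ve_k}-x^{u_k}\|_{W^{1,2}}\le1/k$. The convergence just proved then gives $x^{u_k}\to x^u$ in $W^{1,2}$.
\end{proof}

\section{Tools of Variational Analysis and a Length Estimate}\label{sec:tools}

\subsection{Generalized differentiation and the nonsmooth maximum principle}

The symbols $\partial$ and $N(\cdot;\Omega)$ denote the limiting subdifferential and normal cone \cite{Mord,RW}. For locally Lipschitz functions and closed sets, both have closed graphs. We use the following known facts.
\begin{itemize}
\item[(F1)] For locally Lipschitz $g_1,g_2$, each element of $\partial\max\{g_1,g_2\}(x)$ lies in $\mu_1\partial g_1(x)+\mu_2\partial g_2(x)$, where $\mu_i\ge0$, $\mu_1+\mu_2=1$, and $\mu_i=0$ if $g_i(x)$ is not the maximum \cite[Theorem~3.46]{Mord}.
\item[(F2)] If $x\notin\Omega$, then each element of $\partial\dist(\cdot;\Omega)(x)$ is a unit vector in $N(e;\Omega)$ for some $e\in\Pi(x;\Omega)$ \cite[Example~8.53]{RW}.
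\item[(F3)] If $g$ is, near $x$, a continuous selection of finitely many $\mathcal C^1$ functions $g_i$, then $\co\partial g(x)\subset\co\{\nabla g_i(x)\}$ \cite[Proposition~4.3.1]{Scholtes}.
\item[(F4)] (Clarke's maximum principle \cite{Clarke}, in the form of \cite[Theorem~6.2.1]{Vinter}.) Let $(\bar X,\bar\omega)$ minimize a locally Lipschitz cost $g(X(T))$ subject to $\dot X=G(t,X,\omega)$, $\omega(t)\in W$, a fixed initial state, and $X(T)\in E$, among processes with $X$ uniformly close to $\bar X$. Suppose that $W$ is compact, $E$ is closed, and $G$ is Lebesgue--Borel measurable in $(t,\omega)$. Suppose also that, near $\bar X$, the mapping $G$ is uniformly bounded and uniformly Lipschitz in $X$. Then there are $\lambda_0\ge0$ and an absolutely continuous arc $p$, not both zero, such that
\[
-\dot p\in\co\partial_X\la p,G(t,\cdot,\bar\omega)\ra(\bar X)\ \text{ a.e.},\qquad-p(T)\in\lambda_0\partial g(\bar X(T))+N(\bar X(T);E),
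\]
and $\bar\omega(t)$ maximizes $\la p(t),G(t,\bar X(t),\cdot)\ra$ over $W$ for a.e.\ $t$.
\end{itemize}

\subsection{Length of flows driven by finitely many projections}

The next lemma controls the terms $\ve^{-1}P_I$ in \eqref{local}. It is a continuous-time version, with forcing and a variable metric, of the absolute convergence of products of relaxed projections onto finitely many subspaces; see G\"unt\"urk and Thao \cite{GT}. The essential point is that its constant does not depend on the rates $a_i$.

\begin{lemma}\label{lem:length}
Let $P_1,\ldots,P_m$ be orthogonal projections in a Euclidean space, and let $\kappa\ge1$. There is a constant $K$, depending only on these data, with the following property. Let $B(\cdot)$ be absolutely continuous on $[t_0,t_1]$ and symmetric, with $\kappa^{-1}\Id\le B\le\kappa\Id$. Let $a_i\ge0$ and $g$ be integrable. Then every solution of
\[
\dot\pi=-B\sum_{i=1}^ma_iP_i\pi+g
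\]
satisfies
\begin{equation}\label{length}
\int_{t_0}^{t_1}\sum_{i=1}^ma_i\|P_i\pi\|\,dt\le K\Big(\max_i\|P_i\pi(t_0)\|+\int_{t_0}^{t_1}\big(\|g\|+\|\dot B\|\|\pi\|\big)dt\Big).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $m$, the empty family being trivial. Let $K_0\ge1$ be a constant that works for all proper subfamilies.

Project the equation onto the sum of the ranges of the $P_i$, and replace $B$ by its compression. This preserves the left-hand side of \eqref{length} and does not increase the right-hand side. So we may assume that $|\pi|_*:=\max_i\|P_i\pi\|$ is a norm. We may also assume that $\pi$ has no zeros. Indeed, the general case follows by exhausting each component of $\{\pi\ne0\}$ with compact intervals and summing, since a component starts at $t_0$ or at a zero of $\pi$.

Put
\[
\theta:=(16\kappa^2K_0)^{-1},\qquad\delta:=\theta^m,\qquad\rho:=\|g\|+\|\dot B\|\|\pi\|,\qquad\sigma:=\sum_ia_i\|P_i\pi\|.
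\]
Let $\sigma^\delta(t)$ be the part of the last sum over the indices with $\|P_i\pi(t)\|\ge\delta|\pi(t)|_*$, and let $\omega:=\sigma^\delta+\rho$. The function $E:=\la B^{-1}\pi,\pi\ra^{1/2}$ satisfies
\[
\dot E\le-E^{-1}\sum_ia_i\|P_i\pi\|^2+K\rho\le-K^{-1}\delta\sigma^\delta+K\rho.
\]
Consequently,
\begin{equation}\label{energy}
\sup_t|\pi(t)|_*+\int_{t_0}^{t_1}\omega\,dt\le K\Big(|\pi(t_0)|_*+\int_{t_0}^{t_1}\rho\,dt\Big).
\end{equation}

We claim that, for $\tau<\tau'$ and $r:=|\pi(\tau)|_*$,
\begin{equation}\label{localclaim}
\int_\tau^{\tau'}\omega\,dt\le\delta r\quad\Longrightarrow\quad\int_\tau^{\tau'}\sigma\,dt\le r.
\end{equation}
One of the $m$ numbers $\|P_i\pi(\tau)\|$ equals $r$. Hence one of the $m$ intervals $(\theta^{l+1}r,\theta^lr)$, $0\le l<m$, contains none of them. Write this interval as $(\theta b,b)$, so that $\delta r\le\theta b$. The family $\mathcal F:=\{i\mid\|P_i\pi(\tau)\|\le\theta b\}$ is proper, and $\|P_i\pi(\tau)\|\ge b$ for $i\notin\mathcal F$.

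Suppose that $\|\pi-\pi(\tau)\|\le b/2$ on $[\tau,t]\subset[\tau,\tau']$. On this interval, each $i\notin\mathcal F$ satisfies $\|P_i\pi\|\ge b/2\ge\delta|\pi|_*$, so its term belongs to $\sigma^\delta$. Move these terms into the forcing and apply the induction hypothesis to $\mathcal F$. We obtain
\[
\int_\tau^t\sigma\le K_0\Big(\theta b+\kappa\int_\tau^t\omega\Big)+\int_\tau^t\omega\le3\kappa K_0\theta b\le r.
\]
It follows that $\|\pi(t)-\pi(\tau)\|\le\kappa\int_\tau^t\sigma+\int_\tau^t\rho\le4\kappa^2K_0\theta b=b/4$. By continuity, the supposition holds up to $t=\tau'$. This proves \eqref{localclaim}.

Starting at $t_0$, cut $[t_0,t_1]$ into consecutive intervals $[\tau,\tau']$ with $\int_\tau^{\tau'}\omega=\delta|\pi(\tau)|_*$, allowing the inequality $\le$ on the last one. Finitely many intervals suffice, because $|\pi|_*$ is bounded away from zero. Summing \eqref{localclaim} gives $\int\sigma\le\delta^{-1}\int\omega+\sup|\pi|_*$. Now \eqref{length} follows from \eqref{energy}.
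\end{proof}

\section{Necessary Optimality Conditions for the Regularized Problems}\label{sec:approxNOC}

Fix a $W^{1,2}\times L^2$ local minimizer $(\bar x,\bar u)$ for $(P)$. Given $\ve_k$ and $u_k$, we write
\[
x_k:=x^{u_k}_{\ve_k},\qquad y_k:=y(\cdot,x_k,u_k),\qquad\xi_k:=\xi_{\ve_k}(\cdot,y_k),\qquad w_k:=y_k-A\xi_k-\ve_k\xi_k.
\]
In this section, the derivatives of the data are evaluated along $(x_k,u_k,\dot x_k)$.

\begin{theorem}\label{thm:approxNOC}
There exist $\ve_k\to0$, controls $u_k\to\bar u$ in $L^2$, numbers $\mu_k\in[0,1]$, absolutely continuous arcs $p_k$, and measurable weights $\theta_{k,I}\ge0$ with
\[
\sum_I\theta_{k,I}(t)=1,\qquad\theta_{k,I}(t)=0\ \text{ if }I\notin\mathcal I(t,w_k(t),\xi_k(t)),
\]
for which the following assertions hold.
\begin{itemize}
\item[\rm(a)] \textbf{Adjoint equation.} Put $\tilde p_k:=p_k-\mu_k\nabla_v\ell$, $\beta_k:=\sum_I\theta_{k,I}R_{I,\ve_k}^*\tilde p_k$, and $\nu_{k,I}:=\ve_k^{-1}\theta_{k,I}P_Ip_k$. Then
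\begin{equation}\label{adjk}
\dot p_k=g_k+M^*\sum_I\nu_{k,I},\qquad g_k:=\mu_k\nabla_x\ell-\nabla_xf^*(\tilde p_k-A^*\beta_k)+\nabla_xh^*\beta_k.
\end{equation}
\item[\rm(b)] \textbf{Approximate maximum condition.} Put
\[
H_k(t,u):=\la p_k(t),v\ra-\mu_k\ell(t,x_k(t),u,v),\qquad v=f(t,x_k(t),u)-\xi_{\ve_k}\big(t,y(t,x_k(t),u)\big).
\]
For a.e.\ $t$ we have $H_k(t,u)\le H_k(t,u_k(t))+4/k$ for all $u\in U$. If $(P)$ is autonomous, then $H_k(\cdot,u_k(\cdot))-\chi_k\to0$ in measure for some constants $\chi_k$.
\item[\rm(c)] \textbf{Transversality.} There are $e_k\in\Omega$ with $e_k\to\bar x(T)$ such that
\[
-p_k(T)=\mu_k\vartheta_k+\zeta_k,\qquad\vartheta_k\in\partial\varphi(x_k(T)),\qquad\zeta_k\in N(e_k;\Omega),\qquad\|\zeta_k\|=1-\mu_k.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: The space of variations.}
In the autonomous case we also vary the time scale. Let $\Lambda:=[1/2,3/2]$ in that case, and $\Lambda:=\{1\}$ otherwise. Consider the measurable pairs $\omega=(u,\lambda):[0,T]\to U\times\Lambda$ with $\int_0^T\lambda=T$. They form a complete metric space under $\varrho(\omega,\omega'):=\operatorname{meas}\{\omega\ne\omega'\}$. Put
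\[
\tau_\omega(r):=\int_0^r\lambda,\qquad u^\omega:=u\circ\tau_\omega^{-1}.
\]
The mappings $\tau_\omega$ are uniformly bi-Lipschitz and depend continuously on $\omega$ in the uniform norm. Approximating $u$ in $L^2$ by continuous functions, we see that $\omega\mapsto u^\omega$ is continuous into $L^2$.

By Theorem~\ref{thm:approx}(c), there is a closed ball $\mathcal W$ around $\bar\omega:=(\bar u,1)$ on which $u^\omega\in\mathcal U$ and $(x^{u^\omega},u^\omega)$ lies in the neighborhood from Definition~\ref{def:min}. The function
\[
\Phi_k(\omega):=\max\big\{J[x^{u^\omega},u^\omega]-J[\bar x,\bar u]+k^{-2},\ \dist(x^{u^\omega}(T);\Omega)\big\}
\]
is continuous and strictly positive on $\mathcal W$, and $\Phi_k(\bar\omega)=k^{-2}$.

\medskip\noindent\textbf{Step 2: Two applications of Ekeland's principle.}
Ekeland's principle gives $\omega_k'$ with $\varrho(\omega_k',\bar\omega)\le1/k$ that minimizes $\Phi_k+k^{-1}\varrho(\cdot,\omega_k')$ on $\mathcal W$. Define the continuous function $\widetilde\Phi_k$ like $\Phi_k$, with $x^{u^\omega}_{\ve_k}$ in place of $x^{u^\omega}$. By (H6) and Theorem~\ref{thm:approx}(b), we can choose $\ve_k\le1/k$ so small that
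\[
\Delta_k:=\sup_{\mathcal W}|\widetilde\Phi_k-\Phi_k|<\min\{k^{-2},\Phi_k(\omega_k')/3\}.
\]
A second application gives $\omega_k$ that minimizes $\widetilde\Phi_k+2k^{-1}\varrho(\cdot,\omega_k)$ on $\mathcal W$ and satisfies $\widetilde\Phi_k(\omega_k)+2k^{-1}\varrho(\omega_k,\omega_k')\le\widetilde\Phi_k(\omega_k')$. Comparing this inequality with the minimality of $\omega_k'$, we find
\begin{equation}\label{positive}
\varrho(\omega_k,\omega_k')\le2k\Delta_k\le2/k,\qquad\widetilde\Phi_k(\omega_k)\ge\Phi_k(\omega_k')-3\Delta_k>0.
\end{equation}
Thus $\omega_k\to\bar\omega$, and $u_k:=u^{\omega_k}\to\bar u$ in $L^2$. We keep only those $k$ for which $\omega_k$ is interior to $\mathcal W$.

\medskip\noindent\textbf{Step 3: The auxiliary control problem.}
Write $v:=f-\xi_{\ve_k}(\cdot,y)$. In the variable $r\in[0,T]$, consider the system
\[
x'=\lambda v,\qquad a'=\lambda\ell(r,x,u,v),\qquad b'=\mathbf 1_{\{(u,\lambda)\ne\omega_k(r)\}},\qquad(x,a,b)(0)=(x_0,0,0).
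\]
In the autonomous case, add $\tau'=\lambda$ with $\tau(0)=0$ and $\tau(T)=T$. Take the cost
\[
\max\big\{\varphi(x(T))+a(T)-J[\bar x,\bar u]+k^{-2},\ \dist(x(T);\Omega)\big\}+2k^{-1}b(T).
\]
Since $b(T)=\varrho(\omega,\omega_k)$, every process with a uniformly close trajectory has $\omega\in\mathcal W$. So (F4) applies at $\omega_k$. The costates of $a,b,\tau$ are constant.

Suppose that $\lambda_0=0$. Transversality and Gronwall's lemma show that the costates of $a,b,x$ vanish. So the problem is autonomous and the costate of $\tau$ is nonzero. The maximum condition then forces $\lambda\equiv1/2$ or $\lambda\equiv3/2$, contrary to $\tau(T)=T$. Hence we may take $\lambda_0=1$.

By (F1), the costate of $a$ is $-\mu_k$ with $\mu_k\in[0,1]$, while the costate of $b$ is $-2/k$. If $\mu_k<1$, then $x_k(T)\notin\Omega$ by \eqref{positive}. Let $p_k$ be the costate of $x$ composed with $\tau_{\omega_k}^{-1}$. Then (F1) and (F2) give (c), with $e_k\in\Pi(x_k(T);\Omega)$.

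Let $-\chi_k$ be the costate of $\tau$, with $\chi_k:=0$ if this state is absent. Let $\lambda_k$ be the second component of $\omega_k$. For a.e.\ $r$ and $t=\tau_{\omega_k}(r)$, the maximum condition yields
\[
\lambda\big(H_k(t,u)-\chi_k\big)\le\lambda_k(r)\big(H_k(t,u_k(t))-\chi_k\big)+2/k\quad\text{for all }(u,\lambda)\in U\times\Lambda.
\]
The choice $\lambda=\lambda_k(r)$ gives the first part of (b). In the autonomous case, the choices $u=u_k(t)$ and $\lambda=1\pm1/2$ give $|H_k(t,u_k(t))-\chi_k|\le4/k$ wherever $\lambda_k(r)=1$. This proves the second part.

Finally, in the variable $t$ the adjoint inclusion reads $-\dot p_k\in\co\partial_x\{\la p_k,v\ra-\mu_k\ell\}$, where $v$ depends on $x$. By \eqref{local}, (F3), and measurable selection, there are weights $\theta_{k,I}$ as stated such that
\[
\dot p_k=\mu_k\nabla_x\ell-\nabla_xf^*\tilde p_k+\nabla_xy^*\sum_I\theta_{k,I}\big(\ve_k^{-1}P_I+R^*_{I,\ve_k}\big)\tilde p_k.
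\]
By (H6) we have $\nabla_v\ell\perp Z$, so $P_I\tilde p_k=P_Ip_k$. Also $\nabla_xy^*=\nabla_xf^*A^*+\nabla_xh^*$, and this matrix agrees with $M^*$ on $Z$. This gives \eqref{adjk}.
\end{proof}

\begin{theorem}\label{thm:bv}
The multipliers from Theorem~\ref{thm:approxNOC} satisfy
\[
\|p_k\|_\infty+\|\beta_k\|_\infty+\|g_k\|_\infty+\sum_I\|\nu_{k,I}\|_{L^1}\le K.
\]
\end{theorem}

\begin{proof}
Along $x_k$, the matrices $M$ and $B$ are Lipschitz in $t$, uniformly in $k$. We have $\|p_k(T)\|\le K$ and $\|\beta_k\|+\|g_k\|\le K(1+\|p_k\|)$. Symmetry of $B$ gives $P_ZM^*=B$ on $Z$. Put
\[
\pi_k:=P_Zp_k,\qquad\hat p_k:=p_k-M^*B^{-1}\pi_k.
\]
By \eqref{adjk},
\begin{equation}\label{split}
\dot\pi_k=B\sum_I\ve_k^{-1}\theta_{k,I}P_I\pi_k+P_Zg_k,\qquad\Big\|\frac{d\hat p_k}{dt}\Big\|\le K(1+\|p_k\|).
\end{equation}
The quadratic form
\begin{equation}\label{form}
\mathcal E(p):=\la B^{-1}P_Zp,P_Zp\ra+\|p-M^*B^{-1}P_Zp\|^2
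\end{equation}
is uniformly equivalent to $\|p\|^2$. Since $\la P_I\pi_k,\pi_k\ra\ge0$, \eqref{split} gives $\frac d{dt}\mathcal E(p_k)\ge-K(1+\mathcal E(p_k))$. Gronwall's lemma, applied backward from $T$, bounds $p_k$, and hence $\beta_k$ and $g_k$. Lemma~\ref{lem:length}, applied to $\pi_k(T-\cdot)$ in the space $Z$, bounds $\sum_I\|\nu_{k,I}\|_{L^1}$.
\end{proof}

\section{Necessary Optimality Conditions for the Original Problem}\label{sec:main}

We first introduce the sets that carry the measure multipliers and the matrices that describe the jumps of the adjoint arc.

\begin{definition}\label{def:switch}
For a feasible pair $(\bar x,\bar u)$, put $\bar y(t,u):=y(t,\bar x(t),u)$, $M(t):=M(t,\bar x(t))$, and
\[
\bar\xi:=f(\cdot,\bar x,\bar u)-\dot{\bar x},\qquad\bar w:=A\dot{\bar x}+h(\cdot,\bar x,\bar u).
\]
The \emph{contact set} of an index set $I$ is
\[
\Sigma_I:=\big\{t\in[0,T]\;\big|\;\Xi_I(t,\bar y(t,u))\ne\emptyset\text{ for some }u\in U\big\},
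\]
and the \emph{switching set} is $\Sigma:=\bigcup\{\Sigma_I\mid Z_I\ne\{0\}\}$. The \emph{jump semigroup} $\mathcal S(t)$ is the closure of the set of finite products, including $\Id$, of the matrices $\exp(-\tau M(t)^*P_I)$ with $\tau\ge0$ and $t\in\Sigma_I$.
\end{definition}

\begin{remark}\label{rem:surface}
Let $t\in\Sigma_I$ and $\zeta=\sum_{j\in I}\omega_jx_*^j\in Z_I$. Then \eqref{ZI} and \eqref{Xi} give
\[
\la\zeta,z(t,\bar x(t))\ra=\sum_{j\in I}\omega_jc_j(t).
\]
So at the times in $\Sigma$ the state lies on one of finitely many surfaces that do not depend on the control. For $t\notin\Sigma$, Lemma~\ref{lem:reaction} shows that each control value determines a unique reaction.
\end{remark}

\begin{theorem}\label{thm:main}
Let $(\bar x,\bar u)$ be a $W^{1,2}\times L^2$ local minimizer for $(P)$ under {\rm(H1)--(H6)}. Then $\bar x$ is Lipschitz, and there exist a number $\mu\ge0$, a right-continuous arc $p:[0,T]\to\R^n$ of bounded variation, functions $\beta\in L^\infty([0,T];\R^n)$ and $\eta^j\in L^\infty([0,T];\R_+)$, and finite $Z_I$-valued measures $\gamma_I$ on $(0,T]$, for $I\subset\{1,\ldots,s\}$, with the following properties. All derivatives of the data are evaluated along $(\bar x,\bar u,\dot{\bar x})$.
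\begin{enumerate}
\item[\rm(i)] \textbf{Primal-dual dynamics.} For a.e.\ $t$,
\begin{equation}\label{primal}
\dot{\bar x}(t)=f(t,\bar x(t),\bar u(t))-\sum_{j=1}^s\eta^j(t)x_*^j,\qquad\eta^j(t)=0\ \text{ for }j\notin I(t,\bar w(t)).
\end{equation}
With $q:=p-\mu\nabla_v\ell-A^*\beta$ and $\gamma:=\sum_I\gamma_I$, we have
\begin{equation}\label{adjoint}
dp=\big(\mu\nabla_x\ell-\nabla_xf^*q+\nabla_xh^*\beta\big)\,dt+M(t)^*d\gamma.
\end{equation}

\item[\rm(ii)] \textbf{Maximum principle.} For a.e.\ $t$ there is a selection $\xi_t(u)\in\Xi(t,\bar y(t,u))$, $u\in U$, with
\begin{equation}\label{selection}
\xi_t(\bar u(t))=\bar\xi(t),\qquad\|\xi_t(u)-\xi_t(u')\|\le L\|\bar y(t,u)-\bar y(t,u')\|,
\end{equation}
such that $\bar u(t)$ maximizes over $U$ the Hamiltonian
\begin{equation}\label{hamiltonian}
H(t,u):=\la p(t),v_t(u)\ra-\mu\ell\big(t,\bar x(t),u,v_t(u)\big),\qquad v_t(u):=f(t,\bar x(t),u)-\xi_t(u).
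\end{equation}
If $(P)$ is autonomous, then $H(t,\bar u(t))$ equals a constant for a.e.\ $t$.

\item[\rm(iii)] \textbf{Dynamic complementarity.} For a.e.\ $t$,
\begin{equation}\label{beta}
\beta(t)\in\co\bigcup_{I\in\mathcal I(t,\bar w(t),\bar\xi(t))}\big\{b\in V_I\;\big|\;p(t)-\mu\nabla_v\ell-A^*b\perp V_I\big\}.
\end{equation}
In particular, $\beta(t)$ is a linear combination of the normals active at $\bar w(t)$, and
\begin{equation}\label{compl}
\eta^j(t)>0\ \Longrightarrow\ \la x_*^j,q(t)\ra=0,\qquad\la\beta(t),q(t)\ra\ge0.
\end{equation}

\item[\rm(iv)] \textbf{Terminal condition.} $-p(T)\in\mu\,\partial\varphi(\bar x(T))+N(\bar x(T);\Omega)$.

\item[\rm(v)] \textbf{Support, sign, and jumps.} For every $I$ we have $\operatorname{supp}\gamma_I\subset\Sigma_I$, and the nonatomic part $\gamma_I^c$ of $\gamma_I$ satisfies $\la p,d\gamma_I^c\ra\ge0$. Moreover,
\begin{equation}\label{jump}
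p(t-)\in\mathcal S(t)\,p(t)\quad\text{for every }t\in(0,T].
\end{equation}

\item[\rm(vi)] \textbf{Nontriviality and normality.} We have $\mu+\|p(T)\|>0$, and $\mu=1$ if $\bar x(T)\in\operatorname{int}\Omega$.
\end{enumerate}
If $\Sigma=\emptyset$, which is always the case for coercive $A$, then $\gamma=0$, the arc $p$ is Lipschitz, and the selection in {\rm(ii)} is unique.
\end{theorem}

\begin{proof}
We pass to the limit in Theorem~\ref{thm:approxNOC}, extracting subsequences without relabeling.

\medskip\noindent\textbf{Step 1: Primal variables.}
By Theorem~\ref{thm:approx}, $\bar x$ is Lipschitz and $x_k\to\bar x$ in $W^{1,2}$. We may assume that $(u_k,\dot x_k,\xi_k,w_k)\to(\bar u,\dot{\bar x},\bar\xi,\bar w)$ a.e., with uniform bounds. By Carath\'eodory's theorem, $\bar\xi(t)$ is a nonnegative combination of linearly independent active normals. Choose the first suitable subfamily in a fixed ordering. This gives bounded measurable $\eta^j$ satisfying \eqref{primal}.

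\medskip\noindent\textbf{Step 2: Compactness of the dual variables.}
By Theorem~\ref{thm:bv}, we may assume that $\mu_k\to\mu$ and $p_k(T)\to p_T$, and that $g_k\to g$ and $\theta_{k,I}\to\theta_I$ weakly$^*$ in $L^\infty$. We may also assume that, weakly$^*$ as measures on $[0,T]$,
\[
\nu_{k,I}\,dt\to\gamma_I,\qquad\sigma_k:=\Big(\|\dot p_k\|+\sum_I\|\nu_{k,I}\|\Big)dt\to\sigma.
\]
Each $\gamma_I$ takes values in $Z_I$, and $|\gamma_I|\le\sigma$. Define
\[
p(t):=p_T-\int_t^Tg\,d\tau-\int_{(t,T]}M(\tau)^*d\gamma(\tau).
\]
This arc is right-continuous and has bounded variation. Atoms of $\gamma_I$ at $0$ do not affect it, and we discard them. Let $G$ be the set of points of $(0,T)$ that are not atoms of $\sigma$. Its complement in $[0,T]$ is countable, and $p_k(t)\to p(t)$ for all $t\in G\cup\{T\}$.

\medskip\noindent\textbf{Step 3: Adjoint equation and complementarity.}
The functions $\tilde p_k$ converge boundedly a.e.\ to $\tilde p:=p-\mu\nabla_v\ell$. Hence $\beta_k$ converges weakly$^*$ to
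\[
\beta:=\sum_I\theta_Ib_I,\qquad b_I:=R_{I,0}^*\,\tilde p\in V_I.
\]
Passing to the limit in the formula for $g_k$ gives \eqref{adjoint}.

Let $t$ be a point of convergence in Step~1. If $I\in\mathcal I(t,w_k(t),\xi_k(t))$ for infinitely many $k$, then $I\subset I(t,\bar w(t))$ and $\bar\xi(t)\in N_I$. Thus $I\in\mathcal I(t,\bar w(t),\bar\xi(t))$. So $\theta_I$ vanishes a.e.\ on the set where $I$ does not belong to this family.

Next, $\|\theta_{k,I}P_Ip_k\|_{L^1}\le K\ve_k$ by Theorem~\ref{thm:bv}. Hence $\theta_IP_I\tilde p=\theta_IP_Ip=0$ a.e. By the definition of $R_{I,0}$, the projection of $\tilde p-A^*b_I$ onto $V_I$ equals $P_I\tilde p$. Therefore $\tilde p-A^*b_I\perp V_I$ a.e.\ on $\{\theta_I>0\}$. This proves \eqref{beta}.

Now let $I=I(t,w')\in\mathcal I(t,\bar w(t),\bar\xi(t))$. The vector $\bar\xi(t)$ is normal to $C(t)$ at both $w'$ and $\bar w(t)$, so
\[
0=\la\bar\xi(t),w'-\bar w(t)\ra=\sum_j\eta^j(t)\big(\la x_*^j,w'\ra-c_j(t)\big).
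\]
Thus $\eta^j(t)>0$ implies $j\in I$. As $q=\sum_I\theta_I(\tilde p-A^*b_I)$, we obtain the implication in \eqref{compl}. The function $b\mapsto\la b,\tilde p-A^*b\ra$ is concave by (H4), and it vanishes at each $b_I$ with $\theta_I>0$. Hence $\la\beta,q\ra\ge0$.

\medskip\noindent\textbf{Step 4: Maximum principle.}
Fix $t\in G$ at which the convergence in Step~1 holds and the inequality in Theorem~\ref{thm:approxNOC}(b) holds for all $k$. By \eqref{lip}, the mappings
\[
\rho_k(a):=\xi_{\ve_k}\big(t,z(t,x_k(t))+a\big),\qquad a\in Z^\perp,
\]
are $L$-Lipschitz, and $\rho_k(Qy_k(t))=\xi_k(t)\to\bar\xi(t)$. Along a subsequence depending on $t$, they converge locally uniformly to an $L$-Lipschitz mapping $\rho$. Put $\xi_t(u):=\rho(Q\bar y(t,u))$. Then \eqref{selection} holds. By (H5),
\[
\xi_{\ve_k}\big(t,y(t,x_k(t),u)\big)=\rho_k\big(Qy(t,x_k(t),u)\big)\longrightarrow\xi_t(u)\quad\text{for every }u\in U.
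\]
Closedness of the graph of $\Xi$ gives $\xi_t(u)\in\Xi(t,\bar y(t,u))$. Along this subsequence $H_k(t,u)\to H(t,u)$, while $H_k(t,u_k(t))\to H(t,\bar u(t))$ along the whole sequence. The maximum condition follows.

In the autonomous case, the constants $\chi_k$ converge in measure to $H(\cdot,\bar u(\cdot))$. So this function is constant a.e.

\medskip\noindent\textbf{Step 5: Support and sign of the measures.}
Suppose that $\theta_{k,I}(t_k)>0$ along a subsequence, where $t_k\to t$. Then $\xi_k(t_k)\in\Xi_I(t_k,y_k(t_k)-\ve_k\xi_k(t_k))$. By (H1) and Theorem~\ref{thm:approx}(a), we may assume that $u_k(t_k)$ and $\xi_k(t_k)$ converge. Closedness of the graph of $\Xi_I$ gives $t\in\Sigma_I$. We have shown that
\begin{equation}\label{vanish}
t\notin\Sigma_I\quad\Longrightarrow\quad\theta_{k,I}=0\text{ on a fixed neighborhood of $t$ for all large }k.
\end{equation}
In particular, $\operatorname{supp}\gamma_I\subset\Sigma_I$.

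Let $t\in G$, and let $\Delta$ be an interval centered at $t$ with endpoints in $G$. We have $\la p_k,\nu_{k,I}\ra\ge0$, and the oscillation of $p_k$ on $\Delta$ is at most $\sigma_k(\Delta)$. Hence $\la p_k(t),\int_\Delta\nu_{k,I}\ra\ge-\sigma_k(\Delta)^2$. In the limit,
\[
\la p(t),\gamma_I(\Delta)\ra\ge-\sigma(\Delta)^2.
\]
Divide by $\sigma(\Delta)$ and shrink $\Delta$ to $t$. The differentiation theorem for measures gives $\la p,d\gamma_I/d\sigma\ra\ge0$ at $\sigma$-a.e.\ point of $G$. The restriction of $\gamma_I$ to $G$ is exactly $\gamma_I^c$, so the sign condition follows.

\medskip\noindent\textbf{Step 6: The jump law.}
Fix $t\in(0,T]$, and freeze the form \eqref{form} at $(t,\bar x(t))$. Along $\pi'=-M(t)^*P_I\pi$, its second term is constant and its first term has derivative $-2\|P_I\pi\|^2$. So $\mathcal S(t)$ is bounded, and hence compact.

Choose $t'\in G$ with $t'<t$. If $t<T$, choose $t''\in G$ with $t''>t$; if $t=T$, put $t'':=T$. When $t''-t'$ is small and $k$ is large, \eqref{adjk} and \eqref{vanish} give, on $[t',t'']$,
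\[
\dot p_k=\sum_{I:\,t\in\Sigma_I}\ve_k^{-1}\theta_{k,I}\,M(t)^*P_Ip_k+r_k,\qquad\limsup_k\int_{t'}^{t''}\|r_k\|\,d\tau\le K(t''-t').
\]
The bound on $r_k$ uses Theorem~\ref{thm:bv} and the Lipschitz continuity of $M$.

The backward transition matrices of the homogeneous equation belong to $\mathcal S(t)$. For step coefficients this follows from the Lie product formula, and the general case follows by approximating the coefficients in $L^1$. Variation of constants now yields
\[
\dist\big(p_k(t');\mathcal S(t)p_k(t'')\big)\le K\int_{t'}^{t''}\|r_k\|\,d\tau.
\]
Let $k\to\infty$, and then let $t'$ and $t''$ tend to $t$. Compactness of $\mathcal S(t)$ gives \eqref{jump}.

\medskip\noindent\textbf{Step 7: Terminal condition and nontriviality.}
In Theorem~\ref{thm:approxNOC}(c), we may assume that $\vartheta_k\to\vartheta\in\partial\varphi(\bar x(T))$ and $\zeta_k\to\zeta\in N(\bar x(T);\Omega)$. Then
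\[
-p(T)=\mu\vartheta+\zeta,\qquad\|\zeta\|=1-\mu.
\]
This proves (iv). If $\mu=0$, then $\|p(T)\|=1$. If $\bar x(T)\in\operatorname{int}\Omega$, then $\zeta=0$ and $\mu=1$. This proves (vi). The last assertion of the theorem follows from (v), \eqref{adjoint}, \eqref{ZI}, and Remark~\ref{rem:surface}.
\end{proof}

The Lipschitz condition in \eqref{selection} matters when the reaction is not unique. For the explicit process, $\bar y$ does not depend on $u$. Then $\xi_t(u)\equiv\bar\xi(t)$, and (ii) becomes the maximization of $\la p,f\ra-\mu\ell$ over $U$.

\section{Examples}\label{sec:ex}

The first example compares Theorem~\ref{thm:main} with \cite[Theorem~6.3]{DMN} in the coercive case.

\begin{example}\label{ex:coercive}
The conditions of \cite[Theorem~6.3]{DMN} involve a multiplier $\mu$, an arc $p$, signed measures $\gamma^j$, terminal multipliers $\eta^j(T)\ge0$, and the function
\[
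q(t)=p(t)-\int_{(t,T]}\sum_jx_*^j\,d\gamma^j.
\]
Their nontriviality condition is $(\mu,p,\gamma)\ne0$. Take any feasible process with the switching structure assumed there, and let $j$ be active at $T$. Put
\[
\mu=0,\qquad p\equiv-x_*^j,\qquad\gamma^j=-\delta_T,\qquad\eta^j(T)=1,
\]
and let the other measures and terminal multipliers vanish. Then $q=0$ on $[0,T)$, so the adjoint equation, the maximum condition, and the complementarity condition of \cite{DMN} hold. The terminal condition holds because $-p(T)-x_*^j=0$. The measure is nonzero and is supported at the active time $T$. Thus those conditions, as stated, exclude no such process.

Now take the problem of \cite[Example~7.1]{DMN}: minimize $-x_1(T)$ with
\[
A=\Id,\qquad h=0,\qquad f=u,\qquad U=[-1,1]^2,\qquad C=\{w\in\R^2\mid w_2\ge0\}.
\]
The dynamics are $\dot x=(u_1,\max\{u_2,0\})$. A control that switches from $(-1,1)$ to $(-1,0)$ has the required structure, although it maximizes the cost. Theorem~\ref{thm:main} gives $\mu=1$ and $p\equiv(1,0)$. Condition (ii) then says that $\bar u_1=1$ a.e., which characterizes the minimizers.
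\end{example}

The next example has a singular matrix $A$. The adjoint arc must jump, and the conditions of Theorem~\ref{thm:main} single out the minimizer.

\begin{example}\label{ex:friction}
Let $n=2$, $T=1$, $x_0=(1,-1)$, $\Omega=\R^2$, $U=[3/2,5]$, and
\begin{gather*}
A=\operatorname{diag}(1,0),\qquad f=(0,x_2+u),\qquad h=(-1,x_2),\qquad C=\{w\mid|w_2|\le w_1\},\\
J[x,u]=-4x_2(1)+\frac12\int_0^1u^2\,dt.
\end{gather*}
The normals are $x_*^1=(-1,1)$ and $x_*^2=(-1,-1)$. Here $Z=\{0\}\times\R$ and $z=(0,x_2)$, so (H1)--(H6) hold. We have $Z_{\{1\}}=Z_{\{2\}}=\{0\}$ and $Z_{\{1,2\}}=Z$.

\medskip\noindent\textit{Primal dynamics.}
The contact point is $w=(\eta^1+\eta^2-1,x_2)$, and complementarity forces $\eta^1+\eta^2=1+|x_2|$. Thus \eqref{dyn} is the dry friction system
\[
\dot x_1=1+|x_2|,\qquad\dot x_2\in u-\operatorname{Sign}(x_2),\qquad\operatorname{Sign}(0):=[-1,1].
\]
It imposes no constraint on the state. For every control, $x_2$ increases strictly and vanishes at exactly one time $\tau\le2/5$. Hence $\Sigma=\{\tau\}$.

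\medskip\noindent\textit{Adjoint equation.}
Suppose that a feasible process satisfies (i)--(vi). Then $\mu=1$, $p(1)=(0,4)$, and $p_1\equiv0$. For $t\ne\tau$, one index $j$ is active and $\eta^j>0$. So $\beta=bx_*^j$ and $q=(b,p_2)$. The relation $\la x_*^j,q\ra=0$ gives $\beta_2=p_2$. By \eqref{adjoint}, $\dot p_2=-q_2+\beta_2=0$ on each side of $\tau$. Thus $p_2=4$ on $[\tau,1]$, and \eqref{jump} gives $p_2=a\in[0,4]$ on $[0,\tau)$.

\medskip\noindent\textit{Maximum principle.}
After $\tau$ we have $H=4(u-1)-u^2/2$, so $\bar u=4$ and $H=4$. Constancy of the Hamiltonian requires
\[
\max_{u\in U}\{a(u+1)-u^2/2\}=4.
\]
The left-hand side increases strictly with $a$ and equals $4$ at $a=2$. Hence the only candidate is
\[
\bar u=2\ \text{ on }[0,1/3),\qquad\bar u=4\ \text{ on }[1/3,1],\qquad\bar x_2(t)=3t-1,\qquad\gamma=(0,2)\,\delta_{1/3}.
\]

\medskip\noindent\textit{Optimality.}
Every feasible process satisfies $u=\dot x_2+\operatorname{sign}x_2$ a.e. Substitution gives
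\[
J[x,u]=\frac12\int_0^1(\dot x_2-3)^2\,dt-2,
\]
so the candidate is the unique global minimizer. Its control takes interior values, so the maximum condition with $\mu=1$ forces $p_2=\bar u$ a.e. No continuous adjoint arc can satisfy it.
\end{example}

The last example shows that Theorem~\ref{thm:main} holds for all admissible data exactly when $A$ is monotone.

\begin{example}\label{ex:sharp}
Let $A$ be any nonmonotone matrix, and choose a unit vector $e$ with $\kappa:=-\la Ae,e\ra>0$. Take $x_0=0$, $\Omega=\R^n$, $U=[-1,1]$, $\ell=0$, and
\[
f=ue,\qquad h=x-uAe,\qquad C=\{w\mid\la e,w\ra\le0\},\qquad\varphi(x)=-\la e,x\ra.
\]
Then $y=x$, and all the assumptions except (H4) hold. A reaction $\xi=\eta e$ must satisfy $\eta\ge0$ and $\la e,x\ra+\kappa\eta\le0$. Thus $\la e,x\ra\le0$ along every trajectory, and $(\bar x,\bar u)=(0,0)$ is a global minimizer.

Suppose that the conclusions of Theorem~\ref{thm:main} hold. All the spaces $Z_I$ are trivial, so $p$ is continuous. By (iv) and (vi), $p(T)=e$. Since $\Xi(t,0)=\{0\}$, condition (ii) says that $u\la p(t),e\ra\le0$ for all $u\in[-1,1]$. So $\la p(t),e\ra=0$ a.e., which contradicts continuity at $T$.
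\end{example}

\section{Concluding Remarks}\label{sec:concl}

Under (H1)--(H6), we have proved a maximum principle for polyhedral implicit sweeping processes with a monotone matrix $A$ and measurable controls. The result also locates the measure multipliers. They take values in the subspaces $Z_I$ on which $A$ degenerates relative to a face of $C(t)$. They therefore vanish in the coercive setting of \cite{DMN}, while Example~\ref{ex:friction} shows that they are needed beyond it.

Several questions remain open. The sets $\Sigma_I$ involve all control values, and we do not know whether they can always be defined through $\bar w$ alone. When the terminal constraint is active and $T\in\Sigma$, an atom at $T$ may cancel $p(T)$ in the abnormal case, so nondegeneracy would need a further assumption. Finally, our proof does not cover curved moving sets, or running costs that depend on the $Z$-component of the velocity.

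\end{document}
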